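\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\BH}{\bm{H}}
\newcommand{\BJ}{\bm{J}}
\newcommand{\BI}{\bm{I}}
\newcommand{\BK}{\bm{K}}
\newcommand{\BR}{\bm{R}}
\newcommand{\bbh}{\bar{\bm{H}}}
\newcommand{\er}{\widehat{\cR}_{\cS}}

\title{A Short Proof of Uniform Stability for Stochastic Gauss--Newton\\ in Overparameterized Models}
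\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of Cayci's uniform stability bound for the projected stochastic Gauss--Newton method. We add the optimality conditions of two coupled runs, and use the fact that the runs agree until the replaced sample is drawn. The argument needs no lower bound on the neural tangent kernel, no strong convexity, and no relation between the step size and the weight of the preconditioner. It gives explicit constants and a better dependence on the width. The original proof tacitly takes the second derivative of the loss to be $1$. We obtain the printed bound whenever this derivative is at most $2$, show that it is false above this threshold, and prove a corrected bound for larger curvature. We also include a short proof of the companion optimization theorem.
\end{abstract}

\section{Introduction}
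A wide network can fit its training set in many ways, so its test error depends on the optimizer. For stochastic gradient descent, uniform stability controls the generalization error by a short argument \citep{hardt2016}. Gauss--Newton methods appear harder to treat. Their preconditioner depends on the data and on the whole past, so runs on two neighboring training sets move and project in different geometries.

\citet{cayci2025} established two theorems for a stochastic Gauss--Newton method (SGN): an optimization bound (Theorem~1 there) and a uniform stability bound (Theorem~2 there). The second is our main subject. Its proof splits the one-step error into six terms and uses four lemmas, on co-coercivity, non-expansivity, perturbation of the preconditioner, and perturbation of the projection. It also relies on a positive definite neural tangent kernel (NTK). This raises two questions.
\begin{itemize}
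\item \textbf{Proof:} \emph{Can the two runs be compared in a single step?}
\item \textbf{Hypotheses:} \emph{Which of the assumptions does the bound need?}
\end{itemize}

\subsection{Main Contributions}
\paragraph{\textbullet\ A direct proof of stability.}
Theorem~\ref{thm:stab} follows from the optimality condition of a projection, the mean value theorem and the Cauchy--Schwarz inequality. Section~\ref{sec:proof} contains the entire proof. Corollary~\ref{cor:original} deduces the original bound, with the kernel assumption, strong convexity and one of the two hyperparameter conditions removed. When the network Hessian is $\cO(m^{-1/2})$ in the width $m$, the width dependence improves from $m^{-1/4}$ to $m^{-1/2}$.

\paragraph{\textbullet\ The range of validity.}
The original statement puts no upper bound on the second derivative $\ell''$ of the loss, but the Hessian formula in its proof is the one for $\ell''=1$. We prove the statement as printed for $\ell''\le2$, and Proposition~\ref{prop:curv} shows that no larger constant can replace $2$. For any bounded $\ell''$, we prove the bound with one more factor of the batch size in its last term. That is the form reached in the appendix of \citet{cayci2025}.

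\paragraph{\textbullet\ The optimization bound.}
So that both theorems are covered, we prove the optimization bound under its original hypotheses and with smaller constants. Here we only shorten the existing argument.

\subsection{Related Works}
\paragraph{Gauss--Newton.}
The cumulative preconditioner goes back to \citet{bertsekas1996}. From \citet{cayci2025} we take the setting, the midpoint metric, and the elementary estimates for the difference of the two preconditioners and of the two gradients, which we reprove. That paper also has a proceedings version \citep{cayci2026}; our numbering and comments refer only to the arXiv text. The optimization proof, there and here, adapts the analysis of the online Newton step by \citet{hazan2007}.

\paragraph{Algorithmic stability.}
Uniform stability was introduced by \citet{bousquet2002}. The coupling of two stochastic runs, and the use of their agreement before the replaced sample is drawn, are due to \citet{hardt2016}. \citet{nguyen2022} apply these ideas to diagonal adaptive methods, and \citet{vary2026} study on-average stability with a fixed preconditioner. For gradient descent on wide networks, \citet{richards2021} and \citet{lei2022} avoid kernel assumptions because the Hessian of the loss is positive semidefinite up to a small remainder. We use the same decomposition.

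\paragraph{Sensitivity of quadratic programs.}
Each SGN step solves a strongly convex quadratic program. Comparing two such programs through their optimality conditions is classical; see \citet{daniel1973} for their perturbation theory. Our contribution is to combine these known devices so that the growth of the metric no longer has to be cancelled (Remark~\ref{rem:why}).

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, $\|v\|_{\bm M}^2=v^\top\bm Mv$, and $[n]=\{1,\dots,n\}$. Gradients are taken in the parameter $w$, and $\ell',\ell''$ are derivatives in the prediction.

\section{Problem Setup}
\subsection{Supervised Learning Problem}
Samples $z=(x,y)$ belong to a set $\cZ\subset\bR^d\times\bR$ on which $\|x\|\le1$ and $|y|\le1$. A predictor $\varphi(x;w)$ has its parameter in a compact convex set $\cC\subset\bR^p$ of diameter $r$. Given a loss $\ell$, a distribution $\mathcal P$ on $\cZ$ and a training set $\cS=(z_1,\dots,z_n)$, the population and empirical risks are
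\[
\cR(w)=\bE_{z\sim\mathcal P}\,\ell(\varphi(x;w);z),\qquad
\er(w)=\frac1n\sum_{j=1}^n\ell(\varphi(x_j;w);z_j).
\]

\begin{assumption}\label{ass:loss}
For each $z\in\cZ$, the function $\ell(\cdot\,;z)$ is twice differentiable. On the interval $\varphi(x;\cC)$ of attainable predictions, it satisfies
\[
|\ell'|\le L_0,\qquad 0\le\nu\le\ell''\le\beta .
\]
\end{assumption}
\noindent The optimization bound requires $\nu>0$ and allows $\beta=\infty$. The stability bounds require $\beta<\infty$ and allow $\nu=0$. The square loss has $\nu=\beta=1$.

\subsection{Deep Feedforward Neural Networks}
The motivating predictor is the network of width $m$ and depth $H$ given by
\[
x^{(0)}=x,\qquad x^{(h)}=m^{-1/2}\sigma\big(W^{(h)}x^{(h-1)}\big)\quad(h\in[H]),\qquad \varphi(x;w)=c^\top x^{(H)},
\]
where $w=(W^{(1)},\dots,W^{(H)},c)$ and the smooth activation $\sigma$ acts entrywise. The architecture enters only through two constants.

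\begin{assumption}\label{ass:net}
The map $w\mapsto\varphi(x;w)$ is twice differentiable, and for all inputs $x$ and all $w\in\cC$,
\[
\|\nabla\varphi(x;w)\|\le L_1,\qquad\|\nabla^2\varphi(x;w)\|\le L_2 .
\]
\end{assumption}
\noindent For the network above, such constants exist by compactness. The theorems of \citet{cayci2025} are stated in terms of the same quantities: our $L_0,L_1,L_2$ are called $\mathrm{Lip}_{\ell,\cC},\mathrm{Lip}_{\varphi,\cC},\mathrm{Lip}_{\nabla\varphi,\cC}$ there. The regime of interest is $L_1=\cO(1)$ and $L_2=\cO(m^{-1/2})$, although our upper bounds hold for all values. Both assumptions are in force throughout.

\section{Stochastic Gauss--Newton for Empirical Risk Minimization}
Let $I_0,I_1,\dots$ be independent, uniformly random subsets of $[n]$ of size $B$. The batch loss, its gradient and the batch Jacobian are
\[
\Phi_t(w)=\sum_{j\in I_t}\ell(\varphi(x_j;w);z_j),\qquad
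\Psi_t=\nabla\Phi_t,\qquad
\BJ_t=\big[\nabla\varphi(x_j;w_t)^\top\big]_{j\in I_t}.
\]
Fix $\eta,\alpha,\lambda>0$ and $w_0\in\cC$, and put $\BH_{-1}=\lambda\BI$. For $t\ge0$, SGN computes
\[
\BH_t=\BH_{t-1}+\alpha\BJ_t^\top\BJ_t,\qquad
w_{t+1}=\operatorname*{arg\,min}_{w\in\cC}\big\|w-w_t+\eta\BH_t^{-1}\Psi_t(w_t)\big\|_{\BH_t}^2 .
\]
Its output after $k$ steps is $\widehat w_k=\frac1k\sum_{t<k}w_t$. Since $\cC$ is convex, the minimizer satisfies
\begin{equation}\label{eq:vi}
\big\langle\BH_t(w_{t+1}-w_t)+\eta\Psi_t(w_t),\;w_{t+1}-w\big\rangle\le0\qquad\text{for all }w\in\cC .
\end{equation}

\section{Finite-Time Optimization Bounds for SGN}\label{sec:opt}
Write $\cE(w)=\er(w)-\min_{\cC}\er$, $\xi=\eta/\alpha$ and $\gamma=\lambda/(\alpha BL_1^2)$.

\begin{theorem}[Optimization]\label{thm:opt}
Suppose that $\nu>0$ and $\xi\ge2/\nu$. For $k\ge1$, let
\[
\kappa=\frac1k\left[\frac{\gamma L_1^2r^2}{\xi}+\xi L_0^2\Big(\bE\log\frac{\det\BH_k}{\det\BH_0}+\frac1{1+\gamma}\Big)\right]+\frac{L_2^2r^4}{\xi}+L_0L_2r^2 .
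\]
Then $\frac1k\sum_{t<k}\bE\,\cE(w_t)\le\kappa/2$ and $\bE\,\cE(\widehat w_k)\le\kappa$.
\end{theorem}
\noindent The quantity $\kappa_{k,m}$ in \citet[Theorem~1]{cayci2025} equals $\kappa+2L_1^2r^2/(\xi k)$, so both assertions of that theorem follow. The proof is in Appendix~\ref{app:opt}.

\section{Generalization Bounds for SGN via Uniform Stability}\label{sec:gen}
\subsection{Algorithmic Stability}
Let $\cS,\cS'\in\cZ^n$ differ only at the index $j^\star$. Run SGN on both sets, with the same $w_0$ and the same batches, and mark the quantities of the second run with a prime. Put
\[
\Delta_t=w_t-w_t',\qquad\bbh_t=\tfrac12(\BH_t+\BH_t').
\]
An algorithm is $\epsilon$-uniformly stable if, for every such pair and every $z\in\cZ$, the expected losses of its two outputs at $z$ differ by at most $\epsilon$. For an i.i.d.\ training set, this implies $|\bE[\cR(\widehat w_k)-\er(\widehat w_k)]|\le\epsilon$ \citep[Theorem~2.2]{hardt2016}. The loss is $L_0L_1$-Lipschitz in $w\in\cC$ and $\bbh_{t-1}\succeq\lambda\BI$, so
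\begin{equation}\label{eq:transfer}
\big|\ell(\varphi(x;\widehat w_k);z)-\ell(\varphi(x;\widehat w_k');z)\big|\le\frac{L_0L_1}{k\sqrt\lambda}\sum_{t<k}\|\Delta_t\|_{\bbh_{t-1}} .
\end{equation}
It therefore suffices to bound $\bE\|\Delta_k\|_{\bbh_{k-1}}$.

\subsection{Uniform Stability of SGN}
Let $\lambda_0,\lambda_1,\dots$ be positive numbers such that $\BH_t\succeq\lambda_t\BI$ almost surely. The choice $\lambda_t=\lambda$ is always available.

\begin{theorem}[Uniform stability]\label{thm:stab}
If $\eta\beta BL_1^2\le2\lambda$, then for every $k\ge1$,
\begin{equation}\label{eq:main}
\bE\|\Delta_k\|_{\bbh_{k-1}}\le3B\Big(rL_2+\frac{L_1}{n}\Big)\sum_{t=0}^{k-1}\frac{\eta L_0+\alpha BrL_1(t+1)}{\sqrt{\lambda_t}} .
\end{equation}
\end{theorem}

For comparison, we recall Theorem~2 of \citet{cayci2025}. Let $\varepsilon=BL_0L_2$ and $\Lambda=BL_1^2+\varepsilon$, and let $\BJ(w)$ be the Jacobian on all $n$ inputs. That theorem assumes $\nu>0$ and, for some $\mu_0>0$,
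\begin{equation}\label{eq:hyp}
\eta\Lambda\le\lambda,\qquad
\frac\alpha\eta\le\frac{\mu_0^2\nu^2}{8B(\Lambda+\varepsilon)},\qquad
\BJ(w)\BJ(w)^\top\succeq\mu_0^2\BI\quad(w\in\cC).
\end{equation}
Its conclusion is
\begin{equation}\label{eq:original}
\bE\|\Delta_k\|_{\bbh_{k-1}}\lesssim k\sqrt{\eta BL_2}+k\sqrt\alpha B^{3/2}L_2
+\alpha B^2\Big(L_2+\frac1n\Big)\sum_{t<k}\frac{t+1}{\sqrt{\lambda_t}}
+\frac{\eta B}{n}\sum_{t<k}\frac1{\sqrt{\lambda_t}} .
\end{equation}
We read $\lesssim$ as hiding a factor that may depend on $r,L_0,L_1,\nu,\beta,\mu_0$.

\begin{corollary}[The original bound]\label{cor:original}
If $\beta\le2$ and $\eta\Lambda\le\lambda$, then \eqref{eq:original} holds, even without its second term. The constant depends only on $r,L_0,L_1$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:stab} applies because $\eta\beta BL_1^2\le2\eta\Lambda\le2\lambda$. We may assume $\lambda_t\ge\lambda$, since replacing $\lambda_t$ by $\max\{\lambda_t,\lambda\}$ only strengthens the claim. Expand the product in \eqref{eq:main}. Up to constants, this gives the last two terms of \eqref{eq:original} together with $3r\sum_{t<k}\eta\varepsilon/\sqrt{\lambda_t}$. As $\eta\varepsilon\le\lambda\le\lambda_t$, this extra term is at most $3rk\sqrt{\eta\varepsilon}=3r\sqrt{L_0}\,k\sqrt{\eta BL_2}$.
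\end{proof}

For $\beta>2$, the same proof gives \eqref{eq:original} under the condition $\eta\Lambda\le2\lambda/\beta$. The next result describes what happens if the step size is not reduced. It is proved in Appendix~\ref{app:gen} and is not needed for the results above.

\begin{proposition}[Larger curvature]\label{prop:curv}
Let $2<\beta<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\eta\Lambda\le\lambda$, then \eqref{eq:original} holds with $\eta B^2/n$ in place of $\eta B/n$. The constant depends only on $r,L_0,L_1,\beta$.
\item For the loss $\frac\beta2(f-y)^2$, there is a sequence of instances with one-hidden-layer $\tanh$ networks that satisfies \eqref{eq:hyp} with fixed $r,L_0,L_1,\nu,\mu_0$, along which the left side of \eqref{eq:original} is at least $1/4$ and the right side tends to $0$.
\end{enumerate}
\end{proposition}

\begin{remark}[Generalization and width]
Combining \eqref{eq:transfer} with \eqref{eq:main} for $\lambda_t=\lambda$ gives
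\[
\big|\bE[\cR(\widehat w_k)-\er(\widehat w_k)]\big|\le\frac{3kBL_0L_1}{\lambda}\Big(rL_2+\frac{L_1}n\Big)\big(\eta L_0+\alpha kBrL_1\big).
\]
This is linear in $L_2$, whereas \eqref{eq:original} contains $\sqrt{L_2}$.
\end{remark}

\subsection{Stability Analysis of SGN}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The two runs agree until $j^\star$ is drawn. Each batch contains $j^\star$ with probability $B/n$, and $\|\Delta_t\|\le r$ always. Hence
\begin{equation}\label{eq:hit}
\bE\|\Delta_t\|\le rtB/n .
\end{equation}

\paragraph{One step.}
Let $s=w_{t+1}-w_t$ and $s'=w_{t+1}'-w_t'$. Apply \eqref{eq:vi} to each run, taking for $w$ the new iterate of the other run, and add:
\begin{equation}\label{eq:sum}
\big\langle\BH_ts-\BH_t's'+\eta\Psi_t(w_t)-\eta\Psi_t'(w_t'),\;\Delta_{t+1}\big\rangle\le0 .
\end{equation}
Here $\BH_ts-\BH_t's'=\bbh_t(\Delta_{t+1}-\Delta_t)+\frac12(\BH_t-\BH_t')(s+s')$. The mean value theorem for the scalar function $w\mapsto\langle\Psi_t(w),\Delta_{t+1}\rangle$ gives
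\[
\langle\Psi_t(w_t)-\Psi_t(w_t'),\Delta_{t+1}\rangle=\langle(\BK+\BR)\Delta_t,\Delta_{t+1}\rangle,
\]
where $\BK=\sum_{j\in I_t}\ell''\,\nabla\varphi\nabla\varphi^\top$ and $\BR=\sum_{j\in I_t}\ell'\,\nabla^2\varphi$ are the two parts of $\nabla^2\Phi_t$ at a point between $w_t$ and $w_t'$. Thus \eqref{eq:sum} reads
\begin{equation}\label{eq:step}
\|\Delta_{t+1}\|_{\bbh_t}^2\le\big\langle(\bbh_{t-1}-\eta\BK)\Delta_t,\Delta_{t+1}\big\rangle+\langle e_t,\Delta_{t+1}\rangle,
\end{equation}
with
\[
e_t=(\bbh_t-\bbh_{t-1})\Delta_t-\tfrac12(\BH_t-\BH_t')(s+s')-\eta\BR\Delta_t-\eta(\Psi_t-\Psi_t')(w_t').
\]
By hypothesis, $0\preceq\eta\BK\preceq\eta\beta BL_1^2\BI\preceq2\bbh_{t-1}$, so $\|\BI-\eta\bbh_{t-1}^{-1/2}\BK\bbh_{t-1}^{-1/2}\|\le1$. The first inner product in \eqref{eq:step} is therefore at most $\|\Delta_t\|_{\bbh_{t-1}}\|\Delta_{t+1}\|_{\bbh_{t-1}}$. Now use $\bbh_t\succeq\bbh_{t-1}$ and $\bbh_t\succeq\frac12\lambda_t\BI$, and divide by $\|\Delta_{t+1}\|_{\bbh_t}$:
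\begin{equation}\label{eq:rec}
\|\Delta_{t+1}\|_{\bbh_t}\le\|\Delta_t\|_{\bbh_{t-1}}+\sqrt{2/\lambda_t}\;\|e_t\| .
\end{equation}
This also holds, trivially, when $\Delta_{t+1}=0$.

\paragraph{Bounding $e_t$.}
We take its four terms in order.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item We have $\|\bbh_t-\bbh_{t-1}\|\le\alpha BL_1^2$, and \eqref{eq:hit} bounds $\bE\|\Delta_t\|$.
\item We have $\frac12\|s+s'\|\le r$. The matrix $(\BH_t-\BH_t')/\alpha$ is a sum of $(t+1)B$ terms $gg^\top-g'g'^\top$, where $g,g'$ are corresponding network gradients in the two runs. A term with index $j\ne j^\star$ has norm at most $2L_1\|g-g'\|\le2rL_1L_2$. A term with index $j^\star$ lies between $-L_1^2\BI$ and $L_1^2\BI$, and the expected number of these is $(t+1)B/n$.
\item We have $\|\BR\Delta_t\|\le BL_0L_2r$.
\item The vector $(\Psi_t-\Psi_t')(w_t')$ vanishes unless $j^\star\in I_t$, and then has norm at most $2L_0L_1$.
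\end{enumerate}
Together these give
\begin{align*}
\bE\|e_t\|&\le\frac{\alpha B^2rL_1^2\,t}{n}+\alpha BrL_1(t+1)\Big(2rL_2+\frac{L_1}n\Big)+\eta BL_0L_2r+\frac{2\eta BL_0L_1}{n}\\
&\le2B\Big(rL_2+\frac{L_1}n\Big)\big(\eta L_0+\alpha BrL_1(t+1)\big).
\end{align*}
Sum \eqref{eq:rec} over $t<k$ and take expectations. Since $\Delta_0=0$ and $2\sqrt2<3$, we obtain \eqref{eq:main}.
\end{proof}

\begin{remark}[Why the kernel assumption is not needed]\label{rem:why}
\citet{cayci2025} cancels the growth of the metric from $\bbh_{t-1}$ to $\bbh_t$ against a negative term supplied by co-coercivity. This calls for a lower bound on a difference of gradients, which is where $\mu_0$, $\nu$ and the condition on $\alpha/\eta$ enter. We instead keep the growth as the error term (a). By \eqref{eq:hit}, it costs $\cO(\alpha B^2t/(n\sqrt{\lambda_t}))$ per step, and the third term of \eqref{eq:original} already allows for that. Separately, \eqref{eq:sum} removes the need to compare two projections or two inverse matrices.
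\end{remark}

\begin{remark}[Persistence of excitation]
Inequality \eqref{eq:rec} holds path by path. If $\BH_t\succeq\lambda_t\BI$ for $t<k$ is known only on an event $E$, we can multiply \eqref{eq:rec} by $\mathbf 1_E$ and use $\bE[\|e_t\|\mathbf 1_E]\le\bE\|e_t\|$. The right side of \eqref{eq:main} then bounds $\bE[\|\Delta_k\|_{\bbh_{k-1}}\mathbf 1_E]$, which is the quantity that \citet{cayci2025} studies under persistence of excitation.
\end{remark}

\section{Conclusions}
The stability bound for SGN follows from one comparison of optimality conditions and the fact that coupled runs separate only after the replaced sample is drawn. The only restriction on the hyperparameters is $\eta\beta BL_1^2\le2\lambda$, the analogue of the usual step size limit for gradient descent. Our bound, like the original one, grows with the number of iterations. We do not address whether a bound uniform in time holds.

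\appendix
\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\bar w$ minimize $\er$ on $\cC$. Put $v_t=w_t-\bar w$, $\tau=L_2r^2/2$ and $\delta=L_0\tau+\tau^2/\xi$.

\paragraph{One step.}
For $j\in I_t$, let $f=\varphi(x_j;w_t)$, $\bar f=\varphi(x_j;\bar w)$ and $q=\langle\nabla\varphi(x_j;w_t),v_t\rangle$. Taylor's theorem gives $|f-\bar f-q|\le\tau$, and hence $(f-\bar f)^2\ge q^2/2-\tau^2$. By strong convexity and $\nu/2\ge1/\xi$,
\[
\ell(f;z_j)-\ell(\bar f;z_j)\le\ell'(f;z_j)(f-\bar f)-\frac{(f-\bar f)^2}{\xi}\le\ell'(f;z_j)\,q-\frac{q^2}{2\xi}+\delta .
\]
Sum over the batch and multiply by $2\eta$:
\[
2\eta\big(\Phi_t(w_t)-\Phi_t(\bar w)\big)\le2\eta\langle\Psi_t(w_t),v_t\rangle-\|v_t\|_{\BH_t}^2+\|v_t\|_{\BH_{t-1}}^2+2\eta B\delta .
\]
Projection does not increase the distance to $\bar w$, so $\|v_{t+1}\|_{\BH_t}^2\le\|v_t-\eta\BH_t^{-1}\Psi_t(w_t)\|_{\BH_t}^2$. Expanding this square and adding the two inequalities gives
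\begin{equation}\label{eq:ons}
2\eta\big(\Phi_t(w_t)-\Phi_t(\bar w)\big)\le\|v_t\|_{\BH_{t-1}}^2-\|v_{t+1}\|_{\BH_t}^2+\eta^2\|\Psi_t(w_t)\|_{\BH_t^{-1}}^2+2\eta B\delta .
\end{equation}

\paragraph{Bounding the gradient term.}
Let $\omega_t=\alpha\|\BJ_t\BH_t^{-1/2}\|^2$. The gradient $\Psi_t(w_t)$ is $\BJ_t^\top$ applied to a vector of norm at most $\sqrt BL_0$, so $\eta^2\|\Psi_t(w_t)\|_{\BH_t^{-1}}^2\le\eta\xi BL_0^2\omega_t$. The eigenvalues of $\BH_t^{-1/2}\BH_{t-1}\BH_t^{-1/2}$ lie in $(0,1]$, and the smallest is $1-\omega_t$. It follows that $\det\BH_{t-1}/\det\BH_t\le1-\omega_t\le e^{-\omega_t}$, and that $\omega_0=1-\lambda/\|\BH_0\|\le1/(1+\gamma)$. Therefore
\[
\sum_{t<k}\omega_t\le\frac1{1+\gamma}+\log\frac{\det\BH_k}{\det\BH_0}.
\]

\paragraph{Summation.}
The batch $I_t$ is independent of $w_t$, so the left side of \eqref{eq:ons} has mean $2\eta B\,\bE\cE(w_t)$. Sum over $t<k$, use $\|v_0\|_{\BH_{-1}}^2\le\lambda r^2$, and divide by $2\eta Bk$:
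\[
\frac1k\sum_{t<k}\bE\,\cE(w_t)\le\frac{\gamma L_1^2r^2}{2\xi k}+\frac{\xi L_0^2}{2k}\,\bE\sum_{t<k}\omega_t+\delta\le\frac\kappa2 .
\]
Finally, expand each $\varphi(x_j;w_t)$ around $\widehat w_k$. The linear terms average to zero, so $\varphi(x_j;\widehat w_k)$ is within $\tau$ of $\frac1k\sum_{t<k}\varphi(x_j;w_t)$. Both numbers lie in the interval $\varphi(x_j;\cC)$, where the loss is convex and $L_0$-Lipschitz. Hence $\cE(\widehat w_k)\le\frac1k\sum_{t<k}\cE(w_t)+L_0\tau$. Since $L_0\tau\le\kappa/2$, the second assertion follows.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}
\begin{proof}[Proof of Proposition~\ref{prop:curv}(i)]
If $\eta\beta BL_1^2\le2\lambda$, Theorem~\ref{thm:stab} applies and we conclude as in Corollary~\ref{cor:original}. Suppose then that $2\lambda<\eta\beta BL_1^2$, and put $h=\lambda+\alpha kBL_1^2$. We have $\|\bbh_{k-1}\|\le h$, $\lambda_t\le h$ for $t<k$, and $kh\le2\sum_{t<k}(\lambda+\alpha BL_1^2(t+1))$. So \eqref{eq:hit}, which needs no condition on the step size, gives
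\[
\bE\|\Delta_k\|_{\bbh_{k-1}}\le\frac{rB}{n}\,\frac{kh}{\sqrt h}
\le\frac{2rB}{n}\sum_{t<k}\frac{\lambda+\alpha BL_1^2(t+1)}{\sqrt{\lambda_t}}
\le\frac{rL_1^2B^2}{n}\sum_{t<k}\frac{\beta\eta+2\alpha(t+1)}{\sqrt{\lambda_t}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}(ii)]
Fix $a\in(0,1)$ with $\beta a^3>2$, fix $\rho\in(1,\beta a^3-1)$, and let $b=(1-a)/2$. For a large power of two $n$, set
\[
d=B=n,\qquad m=n^2,\qquad\lambda=\lambda_t=1,\qquad\eta=a/n,\qquad\alpha=n^{-4},\qquad k=\lceil\log_\rho n\rceil .
\]

\paragraph{The instance.}
Let $x_1,\dots,x_n$ be the standard basis of $\bR^n$. All labels are $0$, except that $y_1'=1$ in $\cS'$. Take orthonormal vectors $u_0,\dots,u_n\in\{\pm m^{-1/2}\}^m$, for example normalized columns of a Sylvester--Hadamard matrix. Since $a+b<1$, we can choose the columns of $W_0$ so that
\[
m^{-1/2}\tanh(W_0x_j)=au_0+bu_j\qquad(j\in[n]).
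\]
Let $\varphi(x;W,c)=m^{-1/2}c^\top\tanh(Wx)$ and $\cC=\{(W_0,\theta u_0):|\theta|\le1\}$, and start at $\theta=0$.

\paragraph{The hypotheses.}
We have $r=2$ and $\nu=\beta$. On $\cC$, direct differentiation gives $|\varphi|\le1$, $\|\nabla\varphi\|^2\le1+1/m$ and $\|\nabla^2\varphi\|\le2/\sqrt m$; for the last bound, note that the Hessian is block diagonal over the neurons. For large $n$ we may thus take $L_0=2\beta$, $L_1=a^{-1/4}$ and $L_2=2/n$. (The explicit constants in Lemma~1 of \citet{cayci2025} satisfy $L_1\to1$ and $L_2=\cO(1/n)$ here, and serve equally well.)

The gradients in $c$ alone have Gram matrix $a^2\mathbf 1\mathbf 1^\top+b^2\BI$, so the kernel condition holds with $\mu_0=b$. Also, $\eta\Lambda=a(L_1^2+L_0L_2)<1$ for large $n$. Finally, $\alpha/\eta$ has order $n^{-3}$, while its upper limit in \eqref{eq:hyp} has order $n^{-2}$. So all of \eqref{eq:hyp} holds for large $n$. The right side of \eqref{eq:original} is $\cO(n^{-1/2}\log n)$.

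\paragraph{The two runs.}
On $\cC$, every training input has prediction $a\theta$. The first run has zero gradient and stays at $\theta=0$. For the second run, along the unit vector $(0,u_0)$, the gradient has component $\beta a(na\theta_t'-1)$ and the quadratic form of $\BH_t'$ equals $1+\alpha na^2(t+1)$. Hence $\theta_{t+1}'$ is the point of $[-1,1]$ nearest to
\[
\theta^\star+(1-q_t)(\theta_t'-\theta^\star),\qquad\text{where}\quad\theta^\star=\frac1{an},\quad q_t=\frac{\beta a^3}{1+a^2(t+1)n^{-3}} .
\]
For large $n$, we have $\theta^\star\le1/4$ and $q_t-1\ge\rho$ for all $t<k$. Then
\[
|\theta_{t+1}'-\theta^\star|\ge\min\big\{\rho\,|\theta_t'-\theta^\star|,\ 1/2\big\}.
\]
Since $|\theta_0'-\theta^\star|\ge1/n$ and $\rho^k\ge n$, induction gives $|\theta_k'-\theta^\star|\ge1/2$. Therefore $\|\Delta_k\|_{\bbh_{k-1}}\ge|\theta_k'|\ge1/4$.
\end{proof}

\end{document}
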